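# Troubleshooting Cost Clusters on Minor-Free Graphs, with or without Inside Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Repairing a device often requires opening parts of it, and one component may be blocked by several others. Ottosen and Jensen showed how to minimize the expected cost of repair when these cost clusters form a tree and have inside information, meaning that the device can be tested while they are open. Removing either restriction makes the problem NP-hard. We relax both. For a single fault, independent actions and no questions, we give a polynomial-time approximation scheme for acyclic cluster graphs that exclude any fixed minor, planar graphs included. Any subset of the clusters may lack inside information, and the system test may have a cost. A special case is an approximation scheme for minimizing total weighted completion time on one machine when the precedence graph excludes a fixed minor. Under a standard complexity assumption, this determines exactly which minor-closed classes of cluster graphs admit an approximation scheme.

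## 1 INTRODUCTION

A troubleshooter is given a faulty device and a set of repair actions, each with a cost and a probability of success. The aim is to try the actions so that the expected cost is as small as possible. With a single fault, independent actions, fixed costs and no questions, it suffices to sort the actions by probability over cost (Kadane and Simon, 1977).

Costs are seldom fixed, because a device must be taken apart before it can be repaired. Langseth and Jensen (2001) modelled this by *cost clusters*, which must be opened to reach the actions inside. Ottosen and Jensen (2010) gave an optimal $O(n\lg n)$ time algorithm under two conditions:

(a) the clusters form a tree, and

(b) every cluster has *inside information*, so it may stay open while the device is tested.

Condition (a) fails as soon as a component lies behind two covers that can be removed independently. Warnquist et al. (2008) study a more general cluster framework. Condition (b) fails for an engine that must be reassembled before it can be started. Without (b), even the flat model is NP-hard (Lín, 2011). For the related problem with independent faults, Harris et al. (2025) give a $(5+\epsilon)$-approximation on trees.

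Without (a), the problem contains the NP-hard scheduling problem $1|\mathit{prec}|\sum w_jC_j$; see Lín (2015) for the connections between the two fields. That problem can be approximated within a factor 2 (Hall et al., 1997), but under a standard assumption it has no polynomial-time approximation scheme, or PTAS (Ambühl et al., 2011). It is solvable exactly for series-parallel and two-dimensional orders (Lawler, 1978; Ambühl and Mastrolilli, 2009), and it has a PTAS for interval orders (Sitters, 2014). Factors below 2 are known for several classes of bounded fractional dimension (Ambühl et al., 2011). None of these classes includes all planar precedence graphs, whose orders contain arbitrarily large standard examples (Kelly, 1981). We know of no earlier PTAS for the planar case, even under (b).

In this paper we give a PTAS for cluster graphs that exclude a fixed minor, with an arbitrary mixture of clusters with and without inside information. We keep the assumptions of a single fault, independent actions and no questions.

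The usual method for such graphs removes a few breadth-first layers to obtain bounded treewidth (Baker, 1994; Grohe, 2003). It does not apply directly, because opening a cluster forces all its ancestors open, however distant they are. Our main tool, Theorem 3, accepts large separators and limits their number of states. It shows that by opening slightly more than necessary, we can leave only polynomially many states at each separator.

The proof builds on the graph minor structure theorem and on the directed layers and path separators of Thorup (2004). The reduction to a bounded number of rounds adapts the time decomposition of Sitters (2014).

## 2 PRELIMINARIES

A *model* is based on a directed acyclic graph $G$ with a set $V$ of $n$ vertices. Each vertex is a *cluster* or an *action*. The set of actions is $\mathcal A$, and actions have no outgoing arcs. A cluster can be opened, or an action performed, only when all its parents are open.

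We write $u\preceq v$ if there is a directed path, possibly of length zero, from $u$ to $v$. For $X\subseteq V$, the sets $\mathrm{An}(X)$ and $\mathrm{De}(X)$ consist of $X$ together with its ancestors and descendants, respectively. A set $S$ is *ancestral* if $\mathrm{An}(S)=S$. We delete useless clusters, so that $\mathrm{An}(\mathcal A)=V$.

Every vertex has a rational cost $C_v\ge0$. For a cluster, this is the cost of opening it plus the cost of closing it. We write $C(X)=\sum_{v\in X}C_v$. Our assumptions are as follows.

**1** (Single fault and independent actions). *The events that the different actions repair the device are mutually exclusive, with given rational probabilities $P_\alpha$. With the remaining probability $P_\omega\ge0$, no action repairs it.*

**2** (No side effects and no questions). *Actions introduce no faults, repeating an action is useless, and the system test is the only source of information.*

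**3** (Partial inside information). *A given set $\mathcal N$ of clusters must be closed at every system test. The other clusters may stay open until troubleshooting ends.*

A *strategy* is a sequence $s=\langle S_1,\dots,S_k\rangle$ of ancestral sets, called *rounds*, whose union contains $\mathcal A$. In round $j$ we open the clusters of $S_j$, perform its new actions, close the clusters in $\mathcal N$ and test the device. We stop if it works. The cost of the first $j$ rounds is

$$T_j=\sum_{i\le j}C(S_i\cap\mathcal N)+C\big((S_1\cup\dots\cup S_j)\setminus\mathcal N\big).\tag{1}$$

For an action $\alpha$, let $T_\alpha=T_j$, where $S_j$ is the first round containing $\alpha$. Let $T_\omega=T_k$ and $\Omega=\mathcal A\cup\{\omega\}$.

**Definition 1.** *The* expected cost of repair *of $s$ is*
$$\mathrm{ECR}(s)=\sum_{\alpha\in\Omega}P_\alpha T_\alpha .$$
*Its minimum over all strategies is denoted* OPT.

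The model of Ottosen and Jensen is the case where $G$ is a rooted tree and $\mathcal N=\emptyset$. A costly system test is represented by one extra cluster in $\mathcal N$ with an arc to every action.

**Example 1.** *Two clusters cost 2 each. Action $\alpha$ needs the first, $\beta$ needs both, and $\gamma$ needs the second. The actions cost 1 each and have probabilities $0.5$, $0.3$ and $0.2$. With inside information, trying them in this order gives*
$$\mathrm{ECR}=0.5\cdot3+0.3\cdot6+0.2\cdot7=4.7.$$
*If both clusters are in $\mathcal N$, the same rounds give $6.1$. Performing $\beta$ and $\gamma$ in one round lowers this to $6.0$.*

Minors and tree decompositions refer to the underlying undirected graph. We fix $h$ and assume that $G$ has no $K_h$ minor. Adding a test cluster raises $h$ by at most one. Constants in $O(\cdot)$ may depend on $h$, and running times omit a factor polynomial in the input length.

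A *tree decomposition* assigns a *bag* $B_x\subseteq V$ to each node $x$ of a rooted tree. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. Every clique then lies in some bag. Let $W_x$ be the set of vertices that occur only in the subtree rooted at $x$. If $y$ is the parent of $x$, then

$$\text{every neighbour of }W_x\text{ outside }W_x\text{ lies in }B_x\cap B_y.\tag{2}$$

The *torso* of a bag is the graph it induces, with its intersection with each adjacent bag made into a clique.

A graph is *$a$-nearly embedded* if it is the union of a graph $H_0$, drawn without crossings in a surface of Euler genus at most $a$, and at most $a$ disjoint graphs called *vortices*. The vortices have disjoint discs in the surface. A vortex meets $H_0$ exactly in its *boundary vertices* $u_1,\dots,u_p$. These lie in order around its disc, which is otherwise disjoint from $H_0$. The vortex has a path decomposition with bags $J_1,\dots,J_p$ of size at most $a$, where $u_j\in J_j$.

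We use four known results.

**Theorem 1** (Hall et al., 1997). *Given a directed acyclic graph with nonnegative vertex costs and weights, one can find in polynomial time a topological order whose weighted sum of completion times is at most twice the minimum. The completion time of $v$ is the cost of the prefix ending in $v$.*

**Theorem 2** (Robertson and Seymour, 2003; algorithm by Demaine et al., 2005). *For each $h$ there is a constant $a$ with the following property. For a $K_h$-minor-free graph, one can compute in polynomial time a tree decomposition in which adjacent bags share at most $a$ vertices. For each torso one also obtains a set of at most $a$* apices *and an $a$-near embedding of the torso minus its apices.*

**Lemma 1** (Eppstein, 2000; Dujmović et al., 2017). *Given a connected graph embedded in a surface of Euler genus $g$, and a rooted spanning tree, one can compute in polynomial time a tree decomposition whose bags are unions of at most $2g+3$ tree paths starting at the root.*

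This is the construction in the proof of Theorem 12 of Dujmović et al. They choose a breadth-first tree, but use that choice only to count vertices per layer.

**Lemma 2** (Bodlaender and Hagerup, 1998). *A tree decomposition with $N$ nodes can be converted in polynomial time into one of depth $O(\lg N)$ whose bags are unions of at most six old bags.*

To obtain this form, apply their decomposition of width $3k+2$ and logarithmic depth to the decomposition tree itself, which has treewidth $k=1$. Then substitute the old bags for its nodes.

## 3 THE APPROXIMATION SCHEME

The scheme restricts the rounds to a family of sets that can be searched by dynamic programming.

**Definition 2.** *A* list system *is a tree decomposition of $G$ together with a list $\mathcal L_x$ of subsets of each bag $B_x$. An ancestral set $S$ is* listed *if $S\cap B_x\in\mathcal L_x$ for every $x$.*

The bags may be large, as long as the lists are short. The next theorem is proved in Section 5.

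**Theorem 3.** *Let $G$ be a $K_h$-minor-free directed acyclic graph with nonnegative costs, and let $0<\delta\le1/2$. In time $n^{O(\delta^{-1}\lg\delta^{-1})}$ one can compute a list system such that every ancestral set $S$ is contained in a listed ancestral set $S'$ with*
$$C(S'\setminus S)\le\delta\, C(V).$$

The error is measured against $C(V)$, which may be much larger than OPT. We therefore divide the actions into groups and treat each group at its own scale.

Apply Theorem 1 with weight $P_\alpha$ on each action and weight zero on clusters. Let $\sigma_\alpha$ be the resulting completion time of $\alpha$, and put $\sigma_\omega=C(V)$. Every strategy gives a topological order, by sorting the vertices by their first round. In that order $\alpha$ completes by time $T_\alpha$. Since also $T_\omega\ge C(V)$, we have

$$\sum_{\alpha\in\Omega}P_\alpha\sigma_\alpha\le2\,\mathrm{OPT}.\tag{3}$$

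For an integer $L\geq 1$ and a *shift* $z\in\{0,\dots,L-1\}$, define for all integers $i$

$$\tau_i=2^{z+iL},\qquad \Omega_i=\{\alpha\in\Omega:\tau_{i-1}<\sigma_\alpha\le\tau_i\},\qquad \Phi=\sum_iP(\Omega_i)\,\tau_{i-1}.$$

Let $G_i$ be the subgraph induced by $\mathrm{An}(\Omega_i\cap\mathcal A)$. Its total cost is at most $\tau_i$. If $P(\Omega_i)>0$, the *submodel* on $G_i$ has probabilities $P_\alpha/P(\Omega_i)$ for $\alpha\in\Omega_i$.

To *truncate* a strategy at $B$, keep the rounds with $T_j\le B$. If any rounds are removed, append one round containing every vertex of the model.

**Algorithm 1** The approximation scheme

```
function SCHEME(model, ε)
    b = ⌈2/ε⌉;  L = 8b(b+2)
    Compute σ and choose the shift z that minimizes Φ
    s = ⟨An({α ∈ A : σ_α = 0})⟩
    for each nonempty Ω_i, by increasing i
        if P(Ω_i) = 0 or G_i has total cost 0
            s_i = one round containing all of G_i
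        else
            s_i = ADDITIVE(submodel on G_i, 2^(−L))
            Truncate s_i at b·τ_i, within the submodel
        Append s_i to s
    return s

function ADDITIVE(model, η)
    q = ⌈4/η⌉;  k = q² + q + 1;  δ = 1/(kq)
    Compute the list system of Theorem 3
    Round every cost up to a multiple of δ·C(V)/n
    return a strategy of k listed rounds with least ECR
           under the rounded costs
```

## 4 CORRECTNESS OF THE SCHEME

We first show that a bounded number of rounds suffices.

**Lemma 3.** *Truncation at $B>0$ gives total cost at most $B+C(V)$, and it multiplies each $T_\alpha$ by at most $1+C(V)/B$. For every integer $q\ge1$, some strategy with $q^2+q+1$ rounds has ECR at most $\mathrm{OPT}+2C(V)/q$.*

*Proof.* Truncation changes $T_\alpha$ only if $T_\alpha>B$, and the new value is at most $B+C(V)$. This also holds for $\alpha=\omega$.

The second claim is trivial if $C(V)=0$, so scale to $C(V)=1$. The strategy $\langle V\rangle$ shows that $\mathrm{OPT}\le1$. Truncating an optimal strategy at $q$ therefore adds at most $1/q$ to its ECR, and leaves all $T_j\le q+1$.

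Now replace the rounds having a common value of $\lceil qT_j\rceil$ by their union. By (1), the accumulated cost at the end of such a block does not increase. Thus each $T_\alpha$ grows by at most $1/q$. At most $q(q+1)+1$ rounds remain, and we pad with empty rounds. □

**Lemma 4.** *Suppose all costs are multiples of $\gamma>0$, that $C(V)\le N\gamma$, and that every list has at most $\Lambda$ members. Then a best strategy of $k$ listed rounds can be found in time $(kN\Lambda)^{O(k)}$, times a polynomial in the size of the decomposition.*

*Proof.* Describe a strategy by the labels $I(v)=\{j:v\in S_j\}$. By (1), the vector $(T_1,\dots,T_k)$ is a sum over vertices, and the term for $v$ depends only on $v$ and $I(v)$. The vector and its partial sums take at most $(kN+1)^k$ values. We try every value $T^*$. For strategies with this value,

$$\mathrm{ECR}=P_\omega T^*_k+\sum_{\alpha\in\mathcal A}P_\alpha T^*_{\min I(\alpha)},$$

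which is a constant plus another sum over vertices.

A *state* of a node $x$ is a $k$-tuple of members of $\mathcal L_x$. It determines the labels on $B_x$. We require $I(u)\supseteq I(v)$ for each arc $u\to v$ in the bag, and $I(\alpha)\neq\emptyset$ for each action in the bag. Strategies of $k$ listed rounds correspond exactly to choices of states that agree on the intersections of adjacent bags.

For each node $x$, each state, and each possible contribution of $W_x$ to the cost vector, we tabulate the least contribution of $W_x$ to the ECR. The set $W_x$ is the disjoint union of $B_x\cap W_x$ and the sets $W_{x'}$ of the children. Hence the table is computed by combining the children's tables one at a time, using compatible states. At the root we read off the entries for $T^*$. □

**Lemma 5.** *For $0<\eta\le1/2$, ADDITIVE returns a strategy with ECR at most $\mathrm{OPT}+\eta\, C(V)$ in time $n^{O(\eta^{-5}\lg\eta^{-1})}$.*

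*Proof.* Scale to $C(V)=1$ and take the $k$-round strategy of Lemma 3. Enlarge each round to a listed set by Theorem 3. All actions are still performed, and none moves to a later round. Each $T_j$ grows by at most $k\delta=1/q$. Rounding the costs adds at most another $k\delta$.

Thus some strategy of $k$ listed rounds has rounded ECR at most $\mathrm{OPT}+4/q\le\mathrm{OPT}+\eta$. The true ECR of the returned strategy is at most its rounded ECR. The time bound follows from Theorem 3 and Lemma 4, with $N=2n/\delta$, $k=O(\eta^{-2})$ and $\delta^{-1}=O(\eta^{-3})$. □

We can now prove the main result.

**Theorem 4.** *Fix $h$ and let $0<\epsilon\le1$. For every model satisfying Assumptions 1–3 whose graph has no $K_h$ minor, Algorithm 1 returns a strategy with*
$$\mathrm{ECR}\le(1+\epsilon)\,\mathrm{OPT}.$$
*It is deterministic and runs in time $n^{2^{O(1/\epsilon^2)}}$.*

*Proof.* The initial round is free, so we may ignore actions with $\sigma_\alpha=0$ and assume $C(V)>0$.

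Fix $\alpha$ with $\sigma_\alpha>0$. As the shift varies, the lower threshold of its group runs through $L$ distinct powers of two below $\sigma_\alpha$. Their sum is less than $2\sigma_\alpha$. By (3), the best shift therefore has
$$\Phi\le4\,\mathrm{OPT}/L.$$

Intersecting every round of an optimal strategy with $G_i$ gives a strategy for the submodel, and it increases no $T_\alpha$. The optimal values of the submodels thus satisfy
$$\sum_iP(\Omega_i)\,\mathrm{OPT}_i\le\mathrm{OPT}.$$
Since $2^{-L}\tau_i=\tau_{i-1}$, Lemmas 3 and 5 give, whenever $P(\Omega_i)>0$,
$$\mathrm{ECR}(s_i)\le(1+1/b)(\mathrm{OPT}_i+\tau_{i-1}).$$

The total cost of each $s_i$ is at most $(b+1)\tau_i$, and preceding it by other rounds makes none of its rounds more expensive. So the earlier groups delay a member of $\Omega_i$ by at most
$$\sum_{j<i}(b+1)\tau_j\le2(b+1)\tau_{i-1}.$$
This applies to $\omega$ as well, because $\omega$ belongs to the last group. Summing over the groups,

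$$\begin{aligned}\mathrm{ECR}(s)&\le(1+1/b)(\mathrm{OPT}+\Phi)+2(b+1)\Phi\\&\le\Big(1+\frac1b+\frac{8(b+2)}{L}\Big)\mathrm{OPT}=\Big(1+\frac2b\Big)\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\end{aligned}$$

There are at most $n$ calls to ADDITIVE, each with $\eta^{-1}=2^{O(1/\epsilon^2)}$. □

**Corollary 1.** *For every fixed $h$, the problem $1|\mathit{prec}|\sum w_jC_j$ has a PTAS when the precedence order is generated by a directed acyclic graph with no $K_h$ minor.*

*Proof.* Make each job a cluster whose cost is its processing time. Attach to it a free action with probability proportional to its weight, and put $\mathcal N=\emptyset$ and $P_\omega=0$. We may assume $h\ge3$, so the pendant vertices create no $K_h$ minor.

The prefixes of a schedule, with their actions, form a strategy with the same completion times. Conversely, sorting the jobs topologically by first round turns a strategy into a schedule with no larger completion times. □

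**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$. Troubleshooting under Assumptions 1–3 has a PTAS on a minor-closed class of graphs if and only if that class is not the class of all graphs.*

*Proof.* Every proper minor-closed class excludes some $K_h$, so Theorem 4 applies. A PTAS on all graphs would give one for $1|\mathit{prec}|\sum w_jC_j$ by the reduction above. Ambühl et al. (2011) rule this out under the stated assumption. □

## 5 CONSTRUCTION OF THE LISTS

It remains to prove Theorem 3. For $n<16$ we use one bag and list all its subsets, so assume $n\ge16$.

A *chain* is a set totally ordered by $\preceq$. A path in an undirected graph is *monotone* if its vertices increase throughout or decrease throughout. An ancestral set meets a chain in an initial segment, so we look for bags that consist of few chains.

**Lemma 6.** *Let $H$ be an induced subgraph of a given $a$-nearly embedded graph with at most $n$ vertices, and let $\preceq$ be a partial order on $V(H)$. In polynomial time one can compute integer levels $\ell(v)$ and a tree decomposition of $H$ of depth $O(\lg n)$ such that*

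*(i) the ends of any edge or monotone path of $H$ have levels differing by at most one, and*

*(ii) the vertices of one level in one bag form a union of $O(1)$ explicitly given chains.*

*Proof.* We build an auxiliary embedded graph $\Gamma$. Start with the subgraph of $H_0$ induced by the vertices that belong to $H$. Add any missing boundary vertices, and draw the path $u_1\cdots u_p$ along each disc. Add a vertex $r$ adjacent to all boundary vertices, using one handle per disc. Finally, add edges inside faces until the graph is connected. The Euler genus is at most $3a$. Vertices outside $H$ are declared incomparable with all others.

Call two vertices *linked* if an edge or a monotone path of $\Gamma$ joins them. Give level zero to $r$ and the boundary vertices. The level of any other vertex of $\Gamma$ is the least number of links needed to reach it from level zero. The remaining vortex vertices also get level zero.

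For (i), an edge or monotone path of $H$ that avoids the vortices is a link in $\Gamma$. If it meets a vortex, then each of its ends is a vortex vertex or is linked to a boundary vertex. Both ends then have level at most one.

For (ii), we construct a spanning tree of $\Gamma$ rooted at $r$. The boundary vertices are children of $r$. A vertex $v$ of level $i\ge1$ gets its parent from the first rule that applies.

1. If an increasing path leads from level $i-1$ to $v$, take the predecessor of $v$ on such a path.
2. If a decreasing path leads from level $i-1$ to $v$, take the predecessor of $v$ on such a path.
3. Otherwise take a neighbour of level $i-1$.

The parent has level $i-1$ or $i$. Suppose it has level $i$. Under rule 1, it is smaller than $v$ and itself falls under rule 1. Under rule 2, it is larger than $v$ and falls under rule 1 or 2. Following parents within a level, we therefore first ascend and then descend in the order, and never return to rule 2 after reaching rule 1. So the parents define a tree, and a path from the root meets each level in at most two chains.

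Apply Lemma 1 to this tree. Whenever a bag contains a boundary vertex $u_j$, add the vortex bag $J_j$ to it. A path from the root contains at most one boundary vertex, so each bag gains $O(1)$ vertices.

For a vortex vertex $v$, the vertices $u_j$ with $v\in J_j$ form a path in $\Gamma$. Hence the bags containing $v$ form a subtree. The vortex edges are also covered. Deleting the vertices outside $H$ and applying Lemma 2 completes the proof. □

We now construct the list system in four steps. Put

$$m=\lceil\lg n\rceil,\qquad \lambda=1+\lfloor\log_m n\rfloor,\qquad \Delta=\lceil5\lambda/\delta\rceil.$$

**Step 1: heavy and light children.** Take the decomposition of Theorem 2. We denote its nodes by $t$ and its bags by $V_t$. A child $t'$ of $t$ is *heavy* if $|W_{t'}|>|W_t|/m$, and *light* otherwise. A node has fewer than $m$ heavy children.

Let $A_t$ consist of the apices at $t$ and the vertices that $V_t$ shares with its parent or a heavy child. Then $|A_t|\le a(m+1)$. Let $H_t$ be the torso minus $A_t$, and apply Lemma 6 to it with the order of $G$. Define

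$$Y_t=V(H_t)\cup\bigcup_{t'\text{ a light child of }t}W_{t'}.$$

A vertex of $H_t$ is its own only *contact*. For a light child $t'$, the contacts of $v\in W_{t'}$ are the vertices of $V_{t'}\cap V(H_t)$. In either case the contacts form a clique of $H_t$, possibly empty.

**Lemma 7.** *(i) Each vertex lies in at most $\lambda$ of the sets $Y_t$.*

*(ii) Suppose a directed path of $G$ from $v$ to $u\in V(H_t)$ avoids $A_t$. Then $v\in Y_t$, and some contact of $v$ has level within one of $\ell(u)$.*

*Proof.* We have $Y_t\subseteq W_t$. The nodes with $v\in W_t$ form a path from the root to the highest bag containing $v$. At any node of this path except the last, $v\in Y_t$ means that the next node is a light child. Each such step divides $|W_t|$ by at least $m$. This proves (i).

For (ii), property (2) shows that the path stays in $W_t$ and avoids $W_{t'}$ for every heavy child $t'$. So it lies in $Y_t$. Consider its vertices in $V_t$, in order. Two consecutive ones are adjacent in $G$, or they are joined through a single set $W_{t'}$ and hence adjacent in the torso. These vertices therefore form an increasing path of $H_t$ that ends in $u$. Its first vertex is a contact of $v$, and Lemma 6(i) applies. □

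**Step 2: removing levels.** A residue $i$ modulo $\Delta$ *threatens* $v\in Y_t$ if some contact of $v$ has level congruent to $i-1$, $i$ or $i+1$. The contacts of $v$ occupy at most two consecutive levels, so at most four residues threaten $v$. Choose a residue whose threatened vertices have total cost at most $4C(Y_t)/\Delta$. Let $Z_t$ be the set of vertices of $H_t$ whose levels have this residue.

**Step 3: the decomposition.** The graph $H_t-Z_t$ splits into slabs of fewer than $\Delta$ consecutive levels, with no edges between slabs. For each slab, take a copy of the decomposition from Lemma 6, restricted to that slab. Join the copies below a new root with an empty bag, and add $A_t\cup Z_t$ to every bag.

This gives a tree decomposition $\mathcal D_t$ of the torso. Its root bag is $A_t\cup Z_t$. Every other bag is the union of $A_t\cup Z_t$ and at most $\kappa=O(\Delta)$ chains. Every path from its root has at most $D=O(\lg n)$ nodes.

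For each child $t'$ of $t$, attach the root of $\mathcal D_{t'}$ below a node of $\mathcal D_t$ whose bag contains the clique $V_t\cap V_{t'}$. This clique lies in $A_{t'}$, so the result is a tree decomposition of $G$. It has polynomial size. From now on $x$, $B_x$ and $W_x$ refer to this decomposition.

**Step 4: marks and lists.** Let $x$ be a node of $\mathcal D_t$ other than its root, and put
$$M=\kappa D\Delta,\qquad\theta_x=C(W_x\cap Y_t)/M.$$
For each chain $v_1\prec\dots\prec v_p$ of $x$, let
$$d_0=0,\qquad d_i=C\big(\mathrm{An}(v_i)\cap W_x\cap Y_t\big).$$
*Mark* $v_i$ if $\lfloor d_i/\theta_x\rfloor>\lfloor d_{i-1}/\theta_x\rfloor$. If $\theta_x=0$, mark nothing. The $d_i$ are nondecreasing and at most $M\theta_x$, so each chain receives at most $M$ marks.

For any node $x$ of $\mathcal D_t$, let $K_x$ consist of $A_t$ and the vertices marked at $x$ or at its ancestors within $\mathcal D_t$. The list $\mathcal L_x$ contains all sets

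$$B_x\setminus\Big(R\ \cup\ \big(Z_t\cap\mathrm{De}(R)\big)\ \cup\ \bigcup_Q\big(Q\cap\mathrm{De}(R_Q)\big)\Big).\tag{4}$$

Here $R\subseteq A_t$, the union runs over the chains $Q$ of $x$, and each $R_Q$ is a subset of $K_x$ with at most one element.

**Lemma 8.** *The list system can be computed in time $n^{O(\delta^{-1}\lg\delta^{-1})}$.*

*Proof.* We have
$$\kappa=O\Big(\frac{\lg n}{\delta\lg\lg n}\Big),\qquad |K_x|\le a(m+1)+D\kappa M=(\delta^{-1}\lg n)^{O(1)}.$$
The number of choices in (4) is at most $2^{|A_t|}(|K_x|+1)^\kappa$. Its logarithm is
$$O(\lg n)+O\big(\kappa(\lg\lg n+\lg\delta^{-1})\big)=O(\delta^{-1}\lg\delta^{-1}\cdot\lg n).$$
All other steps take time polynomial in the input length and $\delta^{-1}$. □

*Remark.* The choice $m\approx\lg n$ is what makes the lists polynomial. It permits enumeration of all subsets of $A_t$, and it saves a factor $\lg\lg n$ in $\kappa$. That factor pays for naming one member of $K_x$ for each chain.

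Next we enlarge a given ancestral set $S$ to a listed one. Visit the nodes $x$, parents before children. At each node, using the current $S$, put

$$F=\mathrm{De}(K_x\setminus S),\qquad X=B_x\setminus(S\cup F),$$

and replace $S$ by $S\cup\mathrm{An}(X)$. The set remains ancestral. In words, we open everything in the bag that is not blocked by a closed member of $K_x$.

**Lemma 9.** *The visit to a node $x$ of $\mathcal D_t$ adds only vertices of $W_x\cap Y_t$. Each added vertex has a directed path to $X$ that avoids $A_t$. From the end of this visit onwards,*

$$B_x\setminus S\subseteq\mathrm{De}(K_x\setminus S).\tag{5}$$

*Proof.* We use induction over the visits. Let $y$ be the parent of $x$, taking $B_y=\emptyset$ at the global root. At the start of the visit,

$$A_t\cup(B_x\cap B_y)\subseteq S\cup F.\tag{6}$$

Indeed, $A_t\subseteq K_x\subseteq S\cup F$. If $x$ is the root of $\mathcal D_t$, then $B_x\cap B_y\subseteq A_t$. Otherwise $K_y\subseteq K_x$, and (6) follows from (5) for $y$.

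Let $v$ be added, and take a directed path from $v$ to some $u\in X$. The path avoids the old $S$, because that set is ancestral and does not contain $v$. It avoids $F$, because $F$ is closed under descendants and does not contain $u$. By (6), it avoids $A_t$ and $B_x\cap B_y$. In particular $u\in W_x\cap V(H_t)$. Now (2) gives $v\in W_x$, and Lemma 7(ii) gives $v\in Y_t$.

No vertex of $F$ is added, so $K_x\setminus S$ is unchanged. All of $X$ is added, so (5) holds for $x$. Finally, $W_x$ is disjoint from the bags of all previously visited nodes $x'$, and hence from their sets $K_{x'}$. Thus (5) remains true for these nodes. □

**Lemma 10.** *The visits to the nodes of $\mathcal D_t$ add vertices of total cost at most $5C(Y_t)/\Delta$.*

*Proof.* At the root of $\mathcal D_t$ we have $X\subseteq Z_t$. By Lemmas 9 and 7(ii), every vertex added there is threatened by the residue chosen in Step 2. These vertices cost at most $4C(Y_t)/\Delta$.

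At any other node $x$, the set $A_t\cup Z_t$ lies in $B_x\cap B_y$. By (6), $X$ is therefore covered by the chains of $x$. Let $Q$ be such a chain, written $v_1\prec\dots\prec v_p$, and suppose it meets $X$. The set $S$ meets $Q$ in an initial segment and $F$ meets it in a final segment. So for some $i<j$,
$$S\cap Q=\{v_1,\dots,v_i\},\qquad X\cap Q=\{v_{i+1},\dots,v_j\}.$$

None of $v_{i+1},\dots,v_j$ is marked at $x$, since $K_x\subseteq S\cup F$. Hence $d_j-d_i\le\theta_x$, which also holds when $\theta_x=0$. The vertices added on account of $Q$ lie in $\mathrm{An}(v_j)\cap W_x\cap Y_t$, and outside $\mathrm{An}(v_i)$ if $i>0$. Their cost is at most $d_j-d_i$.

The visit to $x$ thus adds cost at most
$$\kappa\theta_x=\frac{C(W_x\cap Y_t)}{D\Delta}.$$
A vertex lies in $W_x$ for at most $D$ nodes $x$ of $\mathcal D_t$. Together these visits add at most $C(Y_t)/\Delta$. □

*Proof of Theorem 3.* Let $S'$ be the set obtained from $S$ after all visits. By Lemmas 10 and 7(i),
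$$C(S'\setminus S)\le\frac5\Delta\sum_tC(Y_t)\le\frac{5\lambda}{\Delta}\,C(V)\le\delta\,C(V).$$

To see that $S'$ is listed, take a node $x$ of $\mathcal D_t$ and put $R=A_t\setminus S'$. The complement of $S'$ is closed under descendants. Together with (5) at the root of $\mathcal D_t$, this gives
$$Z_t\setminus S'=Z_t\cap\mathrm{De}(R).$$

Let $Q$ be a chain of $x$. If $Q\subseteq S'$, put $R_Q=\emptyset$. Otherwise, by (5), the first vertex of $Q\setminus S'$ lies in $\mathrm{De}(u)$ for some $u\in K_x\setminus S'$. Then $Q\setminus S'=Q\cap\mathrm{De}(u)$, and we put $R_Q=\{u\}$.

So $S'\cap B_x$ has the form (4). Lemma 8 gives the running time. □

## 6 CONCLUSION

For a single fault, independent actions and no questions, troubleshooting with cost clusters has a PTAS on every proper minor-closed class of graphs. Neither a tree structure nor inside information is needed, and the system test need not be free. The same algorithm gives a PTAS for weighted completion time on one machine with minor-free precedence graphs.

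The result concerns approximability, and the exponent in Theorem 4 is far too large for on-line use. We have not determined whether a running time of $f(h,\epsilon)\cdot n^{O(1)}$ is possible. Exact optimization of our model is NP-hard already for flat clusters, but that proof uses clusters without inside information. We leave open the exact complexity of planar models in which every cluster has inside information.
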